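# A Leaf-Substitution Proof of the Depth-First Algorithm for the Capacitated Subtree of a Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Each node of a rooted tree with $n+1$ nodes has an integer profit and a nonnegative integer demand. The capacitated subtree of a tree problem (CSTP) asks for a most profitable rooted subtree whose demand is at most an integer $H$. Cho proved that depth-first dynamic programming solves CSTP in $\Theta(nH)$ time and space, for $n,H\ge1$ and unit-cost arithmetic. We give a proof of this theorem that defines no family of subproblems. It rests on one observation: attaching a first leaf to a node makes the same substitution in the algorithm as in the polynomial that lists the rooted subtrees. An optimal subtree is recovered within the same bounds.

## 1. Introduction

Let $T$ be a tree with root 0, in which node $v$ has profit $c_v$ and demand $d_v$. In CSTP, also called the tree knapsack problem, we select nodes of greatest total profit and of total demand at most $H$. A node other than the root may be selected only together with its predecessor. In local access network design, the root is a concentrator and the selected nodes are its customers [1].

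The problem contains the 0-1 knapsack problem and is therefore NP-hard. The bottom-up method, which goes back to Lukes [7], takes $O(nH^2)$ time. Johnson and Niemi [5] made the pseudopolynomial factor linear by their left-right method. Cho [1] gave the depth-first algorithm considered here, and proved that it is correct and takes $\Theta(nH)$ time and space (see also Cho and Shaw [2]).

Two shorter arguments for the $O(nH)$ bound are known. One numbers the nodes in preorder and either takes the next node or skips it together with its descendants. It is folklore in programming contests, and a preorder recurrence also appears in Esfandiari *et al.* [3, Appendix B]. The other, due to Kumabe, Maehara and Sin'ya [6, Example 2], passes an arbitrary initial table to a recursive procedure. Like Cho's proof, both first define a family of auxiliary optimization problems on parts of the tree, and then show that each intermediate table solves one of them.

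In this paper, we prove both theorems of [1], for Cho's own algorithm, without that step. We remove one leaf and compare only the final outputs of the algorithm on the two trees.

Two ingredients are borrowed, and we prove what we need of both. The leaf identity for the subtree polynomial is a case of Yan and Yeh [8, Theorem 2.2], who use it to count subtrees bottom-up. Reading a dynamic program as the computation of a polynomial is standard (see Jerrum and Snir [4]). Our contribution is the observation that the depth-first algorithm itself satisfies the leaf identity. We have not seen this argument elsewhere.

Section 2 states the problem and Section 3 the algorithm. Section 4 contains the proofs. Section 5 gives an example and a comparison with the earlier proofs, and Section 6 concludes.

## 2. Problem Description

Let $T$ have node set $V=\{0,1,\dots,n\}$, and let $p_v$ be the predecessor of $v\ne0$. The profits $c_v$ are integers of either sign. The demands $d_v$ and the capacity $H$ are nonnegative integers. Write $c(S)$ and $d(S)$ for the total profit and demand of a set $S\subseteq V$.

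A *subtree* is a set $S\subseteq V$ that contains 0 and the predecessor of each of its other nodes. The problem is

$$\text{(CSTP)}\qquad \max\{c(S)\mid S \text{ is empty or a subtree},\ d(S)\le H\}.$$

As in [1], serving no node is allowed. We list the subtrees as the monomials of the polynomial

$$Z_T=\sum_{S\text{ a subtree of }T}\ \prod_{v\in S}y_v .$$

A maximum over an empty set is $-\infty$. An arithmetic or pointer operation takes unit time, and a number or pointer takes unit space.

## 3. Dynamic Programming Algorithm for CSTP

Give the root an artificial predecessor $p_0=*$. For each $v\in V\cup\{*\}$, the algorithm keeps a row of entries $P_v(h)$, $0\le h\le H$. An entry with $h<0$ is read as $-\infty$. Each rule below is applied for all $h=0,\dots,H$.

1. (Initialization) $\quad P_*(h):=0$.
2. (Forward move $F_v$) $\quad P_v(h):=P_{p_v}(h-d_v)+c_v$.
3. (Backward move $B_v$) $\quad P_{p_v}(h):=\max\{P_{p_v}(h),P_v(h)\}$.

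**Algorithm 1.**

```
begin
  initialize P_*;
  Visit(0);
  return max{P_0(H), 0};
end

Procedure Visit(u);
begin
  F_u;
  for each successor v of u do
    begin Visit(v); B_v; end
end
```

The successors may be taken in any fixed order.

This is Algorithm 1 of [1], written recursively and without a redundant test. That version explicitly sets $P_v(h)=-\infty$ when $h$ is less than the demand $D_v$ of the path from 0 to $v$, and skips some of these entries. The rules above keep them at $-\infty$ anyway, because $D_v=D_{p_v}+d_v\ge D_{p_v}$, with $D_*=0$.

To obtain an optimal solution, attach a linked list of nodes to each finite entry. The lists in row $*$ are empty. The move $F_v$ creates one cell, which holds $v$ and points to the list of the entry being read. The move $B_v$ keeps the pointer of an entry attaining the maximum. Cells are shared and never altered. At the end, output the list of $P_0(H)$ if $P_0(H)>0$, and the empty set otherwise.

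## 4. Correctness and Complexity of Algorithm 1

**Theorem 1.** *Algorithm 1 returns the optimal value of CSTP. More precisely, at termination, for $0\le h\le H$,*

$$P_0(h)=\max\{c(S)\mid S\text{ a subtree of }T,\ d(S)\le h\}.$$

**Proof:** Run the same moves on polynomials, starting from $Q_*=1$:

$$F_v:\ Q_v:=y_vQ_{p_v},\qquad\qquad B_v:\ Q_{p_v}:=Q_{p_v}+Q_v. \tag{4.1}$$

We show by induction on $n$ that the output, meaning the final $Q_0$, is $Z_T$. For $n=0$ both are $y_0$. Otherwise, let $v$ be the first leaf visited and let $u=p_v$. The moves for $T$ are those for $T-v$, with $F_vB_v$ inserted directly after $F_u$. Together these three moves set

$$Q_u:=y_u(1+y_v)\,Q_{p_u},$$

and no other move mentions $y_u$ or $Q_v$. Thus the output for $T$ arises from the output for $T-v$ by the substitution

$$y_u\ \mapsto\ y_u(1+y_v). \tag{4.2}$$

The same substitution turns $Z_{T-v}$ into $Z_T$, since a subtree of $T-v$ has the option of adding $v$ exactly when it contains $u$. This completes the induction.

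Now give each monomial the total profit and demand of its factors. For a polynomial $f$ with nonnegative coefficients, let $f[h]$ be the greatest profit of a monomial of $f$ with demand at most $h$. Then $f[h]=-\infty$ for $h<0$, and for $h\ge0$,

$$1[h]=0,\qquad (y_vf)[h]=f[h-d_v]+c_v,\qquad (f+g)[h]=\max\{f[h],g[h]\}. \tag{4.3}$$

These are rules 1–3. Hence $P_v(h)=Q_v[h]$ throughout, and at termination $P_0(h)=Z_T[h]$. □

**Theorem 2.** *For $n,H\ge1$, Algorithm 1 with the lists of Section 3 finds the optimal value and an optimal solution of CSTP in $\Theta(nH)$ time and space.*

**Proof:** There are $2n+1$ moves. Each updates $H+1$ entries, using constant time and at most one new cell per entry. There are $n+2$ rows, and the recursion has depth at most $n+1$. This gives both bounds, since the polynomials are never computed.

By (4.1), the list of a finite entry $P_v(h)$ always spells a monomial of $Q_v$ with profit $P_v(h)$ and demand at most $h$. Indeed, a forward move adds the same factor to the list and to the polynomial, and a backward move keeps a monomial of one summand. So if $P_0(H)$ is finite at termination, its list spells a monomial of $Z_T$ and is a feasible subtree of profit $P_0(H)$. By Theorem 1, the set that is output is optimal. □

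## 5. Example and Comparison of Proofs

Let $p_1=0$ and $p_2=p_3=1$. Take all demands equal to 1, $H=3$, and $(c_0,c_1,c_2,c_3)=(1,-1,2,3)$. Table 1 shows the polynomial and numerical runs side by side.

**Table 1. The moves for the example**

| Move | Polynomial written | Row written, $h=0,1,2,3$ |
|---|---|---|
| $F_0$ | $Q_0=y_0$ | $-\infty,\ 1,\ 1,\ 1$ |
| $F_1$ | $Q_1=y_0y_1$ | $-\infty,\ -\infty,\ 0,\ 0$ |
| $F_2$ | $Q_2=y_0y_1y_2$ | $-\infty,\ -\infty,\ -\infty,\ 2$ |
| $B_2$ | $Q_1=y_0y_1(1+y_2)$ | $-\infty,\ -\infty,\ 0,\ 2$ |
| $F_3$ | $Q_3=y_0y_1(1+y_2)y_3$ | $-\infty,\ -\infty,\ -\infty,\ 3$ |
| $B_3$ | $Q_1=y_0y_1(1+y_2)(1+y_3)$ | $-\infty,\ -\infty,\ 0,\ 3$ |
| $B_1$ | $Q_0=y_0+y_0y_1(1+y_2)(1+y_3)$ | $-\infty,\ 1,\ 1,\ 3$ |

The optimal value is 3, and the final list gives the subtree $\{0,1,3\}$. The induction removes leaf 2 first. Without $F_2B_2$ the output would be $y_0+y_0y_1(1+y_3)$, and inserting these two moves replaces $y_1$ by $y_1(1+y_2)$.

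The lists take the place of Algorithm 2 of [1]. Read literally, that procedure tests all nodes in a branch of the root at the same capacity. Here it would select nodes 1, 2 and 3, which together with the root exceed $H$.

Table 2 records what each proof has to establish.

**Table 2. Comparison of the proofs**

| Proof | Statement carried by the induction | Reasoning about the tree |
|---|---|---|
| Cho [1] | The optimum on a depth-first prefix, with any one node of its last path forced | An induction on prefixes, with a second induction up the path |
| Preorder recurrence | The optimum on the forest induced by each suffix | Descendants form an interval, and both taking and skipping leave a suffix problem |
| Kumabe *et al.* [6] | The optimum on each complete subtree, combined with an arbitrary initial table | Solutions decompose over the successors, and successive calls compose |
| Section 4 | The final output is $Z_T$ | The first leaf is visited directly after its predecessor, and may be added exactly when that predecessor is present |

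The preorder argument is also only a few lines long, and we do not claim to use fewer words. It treats a different recurrence, however, and so does not by itself prove Theorem 1. Our simplification is in what must be formulated and checked: there are no subproblems, no descendant sets or intervals, and no description of an intermediate row in terms of the tree. The cost is the polynomial notation and the identities (4.3), which do not involve the tree.

## 6. Conclusions

We have proved that the depth-first algorithm solves CSTP in $\Theta(nH)$ time and space, for integer profits of either sign and nonnegative integer demands, and that it yields an optimal solution. The combinatorial content of the proof is the single substitution (4.2), which describes the effect of a new leaf on both the subtrees and the algorithm.
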